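\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{enumitem}

\newtheorem{proposition}{Proposition}
\newcommand{\Eqref}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{Short Proofs for Optimal Traffic ``Reprofiling''\\
The Single Hop Fluid Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Reducing the bursts of token bucket flows delays them, yet it can lower the bandwidth a link needs to meet their deadlines. For fluid flows on one link, Song, Qiu, Gu\'{e}rin, and Sariowan determined the minimum bandwidth and optimal burst reductions under earliest deadline first, deadline-ordered static priority, and fifo scheduling. We give short, self-contained proofs of those solutions, in the same model and for any number of flows. The largest simplification is for fifo. There, one monotonicity observation shows that a bandwidth no smaller than the total token rate suffices exactly when a single inequality with one term per flow holds. The terms of that inequality also give the burst sizes. The original formula, which has exponentially many terms, follows by expanding it.
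\end{abstract}

\section{Introduction}\label{sec:intro}

Networks that carry control or interactive traffic are often asked to bound the delay of every bit. In return, each flow agrees to conform to a token bucket $(r,b)$ with rate $r$ and burst size $b$. The operator must then decide how much bandwidth these commitments call for.

One way to need less is to \emph{reprofile} a flow, by passing it through a smaller bucket $(r,b')$ before it reaches the link. The flow spends part of its deadline waiting for tokens, but it interferes less with the others. Song, Qiu, Gu\'{e}rin, and Sariowan~\cite{song} resolved this trade-off for fluid flows on a single link. Their main result gives the minimum bandwidth, and burst sizes that attain it, for three schedulers: earliest deadline first (edf), static priority with priorities ordered by deadline, and first-in-first-out (fifo).

The edf case is classical, and the difficulty lies in the other two. For each of them, \cite{song} passes to an auxiliary optimization and eliminates its variables one at a time, tracking by induction when a family of intervals is nonempty. This takes two lemmas for static priority and three for fifo. The fifo delay formula needs a further argument, which rearranges a worst-case traffic pattern. We replace these steps by three observations.
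\begin{itemize}[nosep]
\item One inequality for the busy period of a tagged bit gives the exact worst-case delay under both schedulers (Proposition~\ref{prop:delay}).
\item Under static priority, giving each flow in turn the smallest burst it can tolerate minimizes the interference seen by every later flow (Proposition~\ref{prop:sp}).
\item Under fifo, allowing one more unit of total burst raises the sum of the bursts that the flows require by at most one unit. It is therefore enough to test the largest total that the tightest deadline permits (Proposition~\ref{prop:fifo}).
\end{itemize}
The third observation is the main new step. It yields a test with $n$ terms for $n$ flows, whereas the formula of~\cite{song} involves a maximum over $3^n-1$ pairs of sets. We also derive that formula and its accompanying burst sizes (Proposition~\ref{prop:expand}), so that the result is recovered in its original form. No lemma of~\cite{song} is assumed. We work in the fluid model throughout, and do not revisit the packet extensions or the numerical study of~\cite{song}.

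Section~\ref{sec:model} sets up the model and gives the delay formulas. Sections~\ref{sec:dyn}, \ref{sec:sp}, and~\ref{sec:fifo} take the three schedulers in decreasing order of complexity. Section~\ref{sec:eval} works out the fifo test for two flows, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes. All proofs are in the appendices.

\section{Model Formulation}\label{sec:model}

A link of bandwidth $R$ serves $n$ fluid flows. Flow~$i$ generates at most $b_i+r_i\tau$ data in any closed interval of length $\tau$, where $r_i>0$ and $b_i\ge0$. Its deadline is $d_i$, with $d_1>\dots>d_n>0$. We call flow~$i$ \emph{greedy from time $s$} if it is silent before $s$, generates $b_i$ at $s$, and then continues at rate $r_i$. Buffers are unlimited and start empty at time~$0$. The link is preemptive, transmits at rate $R$ whenever it holds data, and keeps each flow in order.

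Before reaching the link, flow~$i$ crosses a reprofiler. This is an initially full token bucket $(r_i,b'_i)$ with $0\le b'_i\le b_i$, which releases data in order as soon as tokens are available (a greedy shaper~\cite[Section~1.5]{nc}). We write
\[
R_i=\sum_{j\ge i}r_j,\qquad B'_i=\sum_{j\ge i}b'_j,\qquad H_i=b_i-r_id_i,\qquad \sigma_i=\frac{b_i-b'_i}{r_i},
\]
with $R_{n+1}=B'_{n+1}=0$. Bounded delays require $R\ge R_1$, which we assume unless stated otherwise.

The worst-case delay $D_i$ is the supremum, over all conforming traffic, of the time from the generation of a bit of flow~$i$ to its transmission. A vector $\bm b'$ with $0\le b'_i\le b_i$ is a \emph{solution} for $R$ if $D_i\le d_i$ for all $i$, and $R$ is \emph{feasible} if it has a solution. We seek the least feasible $R$ and a solution for it.

The starting point is the following pair of formulas~\cite[Propositions~5 and~9]{song}.

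\begin{proposition}\label{prop:delay}
Let $R\ge R_1$. Under static priority, with flow~$j$ ranked above flow~$i$ whenever $j>i$,
\begin{equation}\label{eq:dsp}
D_i=\max\left\{\sigma_i+\frac{B'_{i+1}}{R-R_{i+1}},\ \frac{b_i+B'_{i+1}}{R-R_{i+1}}\right\}.
\end{equation}
Under fifo, with ties broken arbitrarily and $x=\sum_j b'_j$,
\begin{equation}\label{eq:dfifo}
D_i=\max\left\{\sigma_i+\frac{x-b'_i}{R},\ \frac{x+R_1\sigma_i}{R}\right\}.
\end{equation}
\end{proposition}

Appendix~\ref{app:delay} proves both at once. In each maximum, the first term covers a busy period that begins while the bit waits in the reprofiler. The second covers a busy period that begins earlier, and may therefore include the flow's own burst.

\section{Dynamic Priorities}\label{sec:dyn}

The edf scheduler sets the benchmark for the other two. The next statement collects the optimality claims of~\cite[Propositions~1--3]{song}.

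\begin{proposition}\label{prop:edf}
No scheduler, with or without reprofiling, can guarantee all deadlines with a bandwidth below
\[
R^*=\max\left\{R_1,\ \max_{1\le h\le n}\frac1{d_h}\sum_{i\ge h}\bigl(b_i+r_i(d_h-d_i)\bigr)\right\}.
\]
With bandwidth $R^*$, edf guarantees them without reprofiling.
\end{proposition}

The argument is the classical one~\cite{liebeherr,georgiadis}. It is included in Appendix~\ref{app:dyn} for completeness.

\section{Static Priorities}\label{sec:sp}

\subsection{Static Priorities without Reprofiling}

Ranking flows by deadline is motivated by the following fact~\cite[Proposition~4]{song}, which the later results do not depend on. Here, several flows may share a priority class, within which service is fifo.

\begin{proposition}\label{prop:order}
Suppose that, without reprofiling, some assignment of flows to priority classes meets all deadlines with bandwidth $R$. Then so does an assignment in which no flow ranks strictly above a flow with a shorter deadline.
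\end{proposition}

Appendix~\ref{app:order} constructs the new assignment in one step.

\subsection{Static Priorities with Reprofiling}

As in~\cite{song}, we now give flow~$i$ priority~$i$, with $n$ the highest. Let
\[
V_i=d_i(R-R_{i+1})-b_i,\qquad \Pi_i=1+\frac{r_i}{R-R_{i+1}},\qquad G_i(z)=\max\{z,\ \Pi_iz+H_i\},
\]
and define $z_{n+1}=0$ and $z_i=G_i(z_{i+1})$. Informally, $z_i$ is the least total burst that flows $i,\dots,n$ can accept, and $V_i$ limits the total burst that flow~$i$ can tolerate above it. The optimum is expressed in~\cite{song} through the sets
\[
\mathbb S_1(R)=\{V_1\},\qquad
\mathbb S_i(R)=\mathbb S_{i-1}(R)\cup\{V_i\}\cup\left\{\frac{v-H_i}{\Pi_i}\ \middle|\ v\in\mathbb S_{i-1}(R)\right\}.
\]

\begin{proposition}\label{prop:sp}
Under these priorities, a bandwidth $R\ge R_1$ is feasible if and only if
\begin{equation}\label{eq:sptest}
z_{i+1}\le V_i\qquad\text{for all }1\le i\le n.
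\end{equation}
The least feasible bandwidth is
\begin{equation}\label{eq:spR}
\widetilde R^*_R=\max\bigl\{R_1,\ \inf\{R\mid v\ge0\text{ for all }v\in\mathbb S_n(R)\}\bigr\}.
\end{equation}
For every feasible $R$, and in particular for $\widetilde R^*_R$, a solution is
\begin{equation}\label{eq:spb}
b'_i=\max\left\{0,\ H_i+\frac{r_iB'_{i+1}}{R-R_{i+1}}\right\}\quad(i=n,\dots,2),\qquad b'_1=b_1.
\end{equation}
\end{proposition}

Eqs.~(\ref{eq:spR}) and~(\ref{eq:spb}) are~\cite[Propositions~7 and~8]{song}. As Appendix~\ref{app:sp} shows, the set $\mathbb S_n(R)$ merely lists the inequalities obtained by unfolding the maxima in \Eqref{eq:sptest}.

\section{Basic FIFO with Reprofiling}\label{sec:fifo}

Under fifo every flow interferes with every other, so the bursts cannot be chosen one after another. By \Eqref{eq:dfifo}, however, they interact only through their total $x$. Solving $D_i\le d_i$ and $b'_i\ge0$ for $b'_i$ gives $b'_i\ge T_i(x)$, where
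\begin{equation}\label{eq:T}
T_i(x)=\max\left\{0,\ \frac{RH_i+r_ix}{R+r_i},\ b_i+\frac{r_i(x-Rd_i)}{R_1}\right\}.
\end{equation}
Let $T=\sum_iT_i$ and $\delta_i=d_i-d_n$.

\begin{proposition}\label{prop:fifo}
Under fifo, a bandwidth $R\ge R_1$ is feasible if and only if $T(Rd_n)\le Rd_n$, that is,
\begin{equation}\label{eq:fifotest}
\sum_{i=1}^n\max\left\{0,\ \frac{b_i-r_i\delta_i}{R+r_i},\ \frac{b_i}{R}-\frac{r_i\delta_i}{R_1}\right\}\le d_n.
\end{equation}
In that case $b'_i=T_i(Rd_n)$ is a solution. More generally, $b'_i=T_i(x)$ is a solution whenever $T(x)\le x\le Rd_n$.
\end{proposition}

The reason, detailed in Appendix~\ref{app:fifo}, is that the slopes of the $T_i$ add up to at most~$1$. If any total up to $Rd_n$ covers the flows' requirements, then so does $Rd_n$.

The left side of \Eqref{eq:fifotest} is continuous and nonincreasing in $R$, and tends to~$0$. The minimum bandwidth $\widehat R^*_R$ is thus the first $R\ge R_1$ at which the inequality holds, and each step of a binary search for it takes $O(n)$ operations. Since $T_n(Rd_n)=b_n$, the flow with the tightest deadline never needs to be reprofiled.

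This solves the fifo problem. It remains to recover the form in which~\cite[Propositions~10 and~11]{song} state the answer. Let $\mathbb Z_i=\{1,\dots,i\}$, $\widehat B_i=\sum_{j\le i}b_j$, and $\bar R=\widehat B_nR_1/\sum_jr_jd_j$. For a pair $P=(P_1,P_2)$ of disjoint subsets of $\mathbb Z_n$, let
\[
a_P=\sum_{j\in P_1}\frac{RH_j}{R+r_j}+\sum_{j\in P_2}\left(b_j-\frac{r_jd_jR}{R_1}\right),\qquad
c_P=\sum_{j\in P_1}\frac{r_j}{R+r_j}+\sum_{j\in P_2}\frac{r_j}{R_1},
\]
and set
\[
X_F(R)=\max_{P:\,P_2\ne\mathbb Z_n}\frac{a_P}{1-c_P},\qquad
Y_F(R)=\min\left\{\widehat B_n,\ Rd_n,\ \min_{1\le i<n}\ \min_{P:\,\emptyset\ne P_1\cup P_2\subseteq\mathbb Z_i}\frac{\widehat B_i-a_P}{c_P}\right\}.
\]

\begin{proposition}\label{prop:expand}
Under fifo, the least feasible bandwidth is
\begin{equation}\label{eq:fifoR}
\widehat R^*_R=\max\bigl\{R_1,\ \bar R,\ \min\{R\ge R_1\mid X_F(R)\le Y_F(R)\}\bigr\}.
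\end{equation}
A solution for $R=\widehat R^*_R$ is $b'_i=\widehat B'_i-\widehat B'_{i-1}$, where $\widehat B'_0=0$ and
\begin{equation}\label{eq:fifob}
\widehat B'_n=X_F(R),\qquad
\widehat B'_i=\max\Bigl\{\sum_{j\le i}T_j(\widehat B'_n),\ \widehat B'_{i+1}-b_{i+1}\Bigr\}\quad(i=n-1,\dots,1).
\end{equation}
\end{proposition}

Appendix~\ref{app:expand} derives this by writing the sum of maxima $T$ as a maximum of sums. The range $R\ge R_1$ of the inner minimum is a constraint of the optimization in~\cite{song}, although it is not repeated in the formula there. The next section shows that it cannot be dropped.

\section{Evaluation}\label{sec:eval}

Two flows provide a check on Proposition~\ref{prop:fifo}. The term of flow~$2$ in \Eqref{eq:fifotest} is $b_2/R$. The three entries in the term of flow~$1$ then give, in order,
\[
R\ge\frac{b_2}{d_2},\qquad
d_2R^2-(b_1+b_2-r_1d_1)R-r_1b_2\ge0,\qquad
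R\ge\frac{(b_1+b_2)(r_1+r_2)}{r_1d_1+r_2d_2}.
\]
Together with $R\ge r_1+r_2$, these reproduce the four-term closed form in~\cite[Section~VI-A]{song}.

For example, take $(r_1,b_1,d_1)=(1,8,6)$ and $(r_2,b_2,d_2)=(9,8,1)$. Then $R_1=10$, $\bar R=32/3$, and the quadratic gives $\widehat R^*_R=5+\sqrt{33}\approx10.74$. At the unstable bandwidth $R=8$, one denominator in $X_F$ is negative and $X_F(8)=Y_F(8)=8$. Admitting this value in the inner minimum of \Eqref{eq:fifoR} would return $32/3\approx10.67$, which is too small.

\section{Related Works}\label{sec:related}

\paragraph{Reprofiling investigations}
The problem and its solutions are due to~\cite{song}, and we know of no other proof of its static priority and fifo optima. Several of our ingredients come from that paper. The recursion defining $z_i$ emerges at the end of its static priority proof, whereas we begin with it and observe that it bounds every solution from below. The functions $T_i$ are also introduced there, and the condition $T(x)\le x\le Rd_n$ is among those left after its variable elimination. What we add is that this condition suffices by itself, by direct substitution, and that it need only be tested at $x=Rd_n$. The sequel~\cite{multi} studies reprofiling over multiple hops.

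\paragraph{Packet-level shaping and scheduling}
Following a tagged bit back to the start of a busy period is a standard technique~\cite{cruz,liebeherr}, and the exact edf condition appears in~\cite{liebeherr,georgiadis}. Treating several schedulers together, through the traffic that takes precedence over a given arrival, is also an established idea~\cite{ghiassi}. Appendix~\ref{app:delay} combines these with textbook properties of greedy shapers~\cite{nc}. For \Eqref{eq:dsp} alone, \cite{song} already has a short derivation by service curves. Our argument covers fifo at the same time and exhibits traffic that makes both formulas tight.

\paragraph{Deterministic networking}
Delay bounds for fifo networks with shaping are developed in~\cite{bouillard,scheffler}. Those works handle far more general topologies. Their aim is to bound the delays of a given configuration, while the question here is how to choose the shapers.

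\section{Conclusion and Future Work}\label{sec:concl}

For fluid flows on one link, optimal burst reduction follows from a busy period inequality and monotonicity. Under deadline-ordered static priorities, it is enough to test the smallest possible bursts. Under fifo, it is enough to test the largest permitted total burst. The fifo argument relies on the flows being coupled through a single number. We leave open whether it extends to several priority classes that each hold several deadlines, or to multiple hops.

\appendices

\section{Proof for the Worst-Case Delays}\label{app:delay}

\begin{proof}[Proof of Proposition~\ref{prop:delay}]
Fix $i$ and let
\[
(C,K,\rho)=
\begin{cases}
(R-R_{i+1},\ B'_{i+1},\ r_i)&\text{under static priority},\\
(R,\ x-b'_i,\ R_1)&\text{under fifo}.
\end{cases}
\]
In both cases $0<\rho\le C$. Since $b'_i+r_i\sigma_i=b_i$, both claims read
\begin{equation}\label{eq:common}
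D_i=\max\left\{\sigma_i+\frac KC,\ \frac{K+b'_i+\rho\sigma_i}{C}\right\}.
\end{equation}
Tag a bit of flow~$i$ that is generated at time $t$, enters the link at time $u$, and is transmitted at time $f$.

\emph{The reprofiler.} We have $u-t\le\sigma_i$. Indeed, suppose $u>t$, and let $t_0\le t$ be the last time at which the reprofiler had an empty buffer and a full bucket, before counting arrivals at $t_0$. No token is lost between $t_0$ and $u$, and all are spent on data generated in $[t_0,t]$. Hence $b'_i+r_i(u-t_0)\le b_i+r_i(t-t_0)$, as required.

\emph{Upper bound.} Say that data are \emph{ahead} if the link ranks them no later than the tagged bit. They consist of flow~$i$ up to that bit, together with all flows $j>i$ under static priority, or with the other data queued before that bit under fifo. Let $s\le u$ be the last time at which the link holds no data ahead, before counting arrivals at $s$. Between $s$ and $f$ the link transmits $R(f-s)$ data ahead, all of which entered at time $s$ or later.

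Flow~$i$ contributes at most $b'_i+r_i(u-s)$ to this amount. If $s>t$, it contributes only $r_i(u-s)$, because its bucket is empty while the tagged bit waits. The other flows contribute at most $K+R_{i+1}(f-s)$ under static priority, and at most $K+(R_1-r_i)(u-s)$ under fifo. In both cases,
\begin{equation}\label{eq:busy}
f\le s+\frac{K+b'_i\mathbf 1_{\{s\le t\}}+\rho(u-s)}{C}.
\end{equation}
As $\rho\le C$, the quantity $s+\rho(u-s)/C$ is nondecreasing in $s$. We may therefore replace $s$ by $u$ if $s>t$, and by $t$ if $s\le t$. With $u-t\le\sigma_i$, this bounds $f-t$ by the first or the second term of \Eqref{eq:common}, respectively.

\emph{Lower bound.} Let flow~$i$ be greedy from time~$0$, and tag the bit generated at $t=\varepsilon>0$, so that $u=\sigma_i+\varepsilon$. Let the other flows be greedy from a time $s\in\{0,\sigma_i\}$. Each reprofiler then releases $b'_j$ when its flow starts, and continues at rate $r_j$. Since $s<u$, the bursts that make up $K$ are ahead however ties are broken. All data ahead that enter in $[s,f)$ are transmitted by time $f$, so the same count gives
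\[
C(f-s)\ge K+b'_i\mathbf 1_{\{s=0\}}+\rho(u-s).
\]
As $\varepsilon\to0$, the choices $s=\sigma_i$ and $s=0$ yield the two terms of \Eqref{eq:common}.
\end{proof}

\section{Proof for Dynamic Priority Scheduler}\label{app:dyn}

\begin{proof}[Proof of Proposition~\ref{prop:edf}]
The data that are both generated and due within an interval of length $\tau$ amount to at most
\[
W(\tau)=\sum_{i:\,d_i\le\tau}\bigl(b_i+r_i(\tau-d_i)\bigr),
\]
with equality if all flows are greedy from the start of the interval. The ratio $W(\tau)/\tau$ is monotone on each interval where $W$ is affine, jumps only upward at the deadlines, and tends to $R_1$. Its supremum is therefore $R^*$. Whatever the scheduler and the reprofilers, the link must be able to transmit $W(\tau)$ in time $\tau$, so $R\ge R^*$.

Now run edf at rate $R^*$, and suppose some data due by a time $\theta$ remain at $\theta$. Let $s<\theta$ be the last time at which no data due by $\theta$ were waiting, before counting arrivals at $s$. The link transmits such data at full rate from $s$ to $\theta$ and does not finish. Hence $W(\theta-s)>R^*(\theta-s)$, a contradiction.
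\end{proof}

\section{Proofs for Static Priority Scheduler}

\subsection{Proof for Proposition~\ref{prop:order}}\label{app:order}

\begin{proof}
Let $p(j)$ be the priority of flow~$j$, with larger values ranked higher. Treating each class as one flow in \Eqref{eq:dsp}, every member of class $h$ has worst-case delay
\[
\sum_{j:\,p(j)\ge h}b_j\Bigm/\Bigl(R-\sum_{j:\,p(j)>h}r_j\Bigr),
\]
since the tagged bit in the lower bound can belong to any member. Define $p'(i)=\min_{k\ge i}p(k)$, which is nondecreasing in $i$. Given $i$, choose $k\ge i$ with $p(k)=p'(i)=h$. As $p'\le p$, neither sum above grows when $p'$ replaces $p$. The delay of flow~$i$ under $p'$ is thus at most that of flow~$k$ under $p$, which is at most $d_k\le d_i$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:sp}}\label{app:sp}

\begin{proof}
By \Eqref{eq:dsp}, the conditions $D_i\le d_i$ and $b'_i\ge0$ are together equivalent to
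\begin{equation}\label{eq:spcons}
B'_i\ge G_i(B'_{i+1})\qquad\text{and}\qquad B'_{i+1}\le V_i.
\end{equation}
Each $G_i$ is increasing, so downward induction gives $B'_i\ge z_i$ for every solution. Hence \Eqref{eq:sptest} is necessary.

Conversely, if \Eqref{eq:sptest} holds, then $B'_i=z_i$ satisfies \Eqref{eq:spcons}. The corresponding bursts are $b'_i=\max\{0,H_i+r_iz_{i+1}/(R-R_{i+1})\}$. They are at most $b_i$ because $z_{i+1}\le V_i\le d_i(R-R_{i+1})$. Raising $b'_1$ to $b_1$ only increases $B'_1$, which preserves \Eqref{eq:spcons} and gives \Eqref{eq:spb}.

For \Eqref{eq:spR}, the definition of $\mathbb S_i$ says that, for $i\ge2$,
\[
z\le\min\mathbb S_i(R)\iff z\le V_i\ \text{ and }\ G_i(z)\le\min\mathbb S_{i-1}(R).
\]
Applying this to $z_{n+1}=0,z_n,\dots,z_3$ shows that $\min\mathbb S_n(R)\ge0$ is exactly \Eqref{eq:sptest}. This equivalence holds for all $R\ge R_2$, where $\Pi_2,\dots,\Pi_n$ are positive, and any smaller $R$ has $V_1<0$. As $R$ grows from $R_2$, the nonnegative quantities $z_2,\dots,z_n$ are continuous and nonincreasing, while each $V_i$ increases to infinity. So \Eqref{eq:sptest} holds on a closed half-line, and intersecting it with $R\ge R_1$ gives \Eqref{eq:spR}.
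\end{proof}

\section{Proofs for FIFO Scheduler}

Two properties can be read off \Eqref{eq:T} when $R\ge R_1$.
\begin{enumerate}[nosep,label=(\alph*)]
\item Each $T_i$ is continuous and piecewise linear, with slopes in $[0,r_i/R_1]$. Hence each $T_i$ is nondecreasing, and so is $x-T(x)$.
\item If $x\le Rd_n$, then $0\le T_i(x)\le b_i$ for every $i$, because $x\le Rd_i$.
\end{enumerate}

\subsection{Proof for Proposition~\ref{prop:fifo}}\label{app:fifo}

\begin{proof}
By \Eqref{eq:dfifo}, a vector $\bm b'$ with total $x$ is a solution exactly when $T_i(x)\le b'_i\le b_i$ for all $i$.

Given a solution, summing over $i$ gives $T(x)\le x$. Also $x/R\le D_n\le d_n$, so $x\le Rd_n$. By~(a), $T(Rd_n)\le Rd_n$.

Conversely, suppose $T(x)\le x\le Rd_n$ and put $b'_i=T_i(x)$. By~(b), $0\le b'_i\le b_i$. The total $x'=T(x)$ of these bursts is at most $x$, so $T_i(x')\le b'_i$ by~(a). Thus $\bm b'$ is a solution. Taking $x=Rd_n$ completes the equivalence, and dividing $T(Rd_n)\le Rd_n$ by $R$ gives \Eqref{eq:fifotest}.
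\end{proof}

\subsection{Proof for Proposition~\ref{prop:expand}}\label{app:expand}

\begin{proof}
Choose the second entry of \Eqref{eq:T} for $j\in P_1$, the third for $j\in P_2$, and $0$ for the other $j$. This gives
\begin{equation}\label{eq:expand}
\sum_{j\le i}T_j(x)=\max_{P:\,P_1\cup P_2\subseteq\mathbb Z_i}(a_P+c_Px).
\end{equation}
Since $R\ge R_1$, we have $c_P<1$ unless $P_2=\mathbb Z_n$. In that case $c_P=1$, and $a_P\le0$ means $R\ge\bar R$. Therefore
\begin{equation}\label{eq:fixed}
T(x)\le x\iff R\ge\bar R\ \text{ and }\ x\ge X_F(R).
\end{equation}
By Proposition~\ref{prop:fifo}, $R$ is feasible exactly when $R\ge\bar R$ and $X_F(R)\le Rd_n$.

\emph{The bandwidth.} Write $X=X_F(R)$, and let the pair $Q$ attain the maximum defining it, so that $X=a_Q+c_QX$. If $X\le Rd_n$, then (b) and \Eqref{eq:expand} give $a_P+c_PX\le\widehat B_i$ whenever $P_1\cup P_2\subseteq\mathbb Z_i$. For $i<n$, this bounds $X$ by each fraction in $Y_F(R)$. For $i=n$ and $P=Q$, it gives $X\le\widehat B_n$. As $Y_F(R)\le Rd_n$, we conclude that $X\le Rd_n$ is equivalent to $X\le Y_F(R)$.

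The condition $X\le Rd_n$ says that $a_P+c_PRd_n\le Rd_n$ whenever $P_2\ne\mathbb Z_n$. After dividing by $R$ and maximizing over $P_1$, it becomes
\[
\sum_{j\notin P_2}\frac{\max\{0,b_j-r_j\delta_j\}}{R+r_j}+\sum_{j\in P_2}\left(\frac{b_j}{R}-\frac{r_j\delta_j}{R_1}\right)\le d_n\qquad\text{for all }P_2\subsetneq\mathbb Z_n.
\]
Each left side is continuous and nonincreasing in $R$, with a nonpositive limit. So the set of $R\ge R_1$ with $X_F(R)\le Y_F(R)$ is a closed half-line. Intersecting it with $R\ge\bar R$ gives \Eqref{eq:fifoR}.

\emph{The bursts.} At any feasible $R$, Eqs.~(\ref{eq:expand}) and~(\ref{eq:fixed}) give $X=a_Q+c_QX\le T(X)\le X\le Rd_n$. By Proposition~\ref{prop:fifo}, $b'_i=T_i(X)$ is a solution, and its total is $X$. Its partial sums $\widehat B'_i=\sum_{j\le i}T_j(X)$ satisfy $\widehat B'_{i+1}-b_{i+1}\le\widehat B'_i$ by~(b). They are therefore the sequence defined by \Eqref{eq:fifob}.
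\end{proof}

\end{document}
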